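# How Large Must a Parity Automaton Be for Risk-Averse MDP Control?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ehlers, Moarref, and Topcu rate a policy for a Markov decision process (MDP) by the probability with which it gets from each goal to the next. This *risk-averseness level* stays meaningful when an $\omega$-regular specification is violated almost surely. It is defined through a deterministic parity automaton, however, and equivalent automata can yield very different levels.

We characterize the best level over all automata for a specification and determine how many states it takes to approximate it. We consider MDPs with $n$ states in which, whatever the policy does, the specification is lost within any $n$ steps with probability at least $1/2$. An automaton tailored to one such MDP needs only polynomially many states. An automaton chosen in advance needs more. Fix $0<q<p<1$ such that $p/q$ is not an integer, and take the parity condition with $d\le n$ colors. The smallest automaton that secures level $q$ on all such MDPs whose best level is at least $p$ has
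$$n^{\frac{\log_2 d}{\lfloor p/q\rfloor}\pm O(\log\log n)}$$
states. The leading exponent is thus a step function of the tolerated loss. The lower bound already holds for Markov chains.

## 1 Introduction

A robot that runs a small risk of crashing in every step will almost surely crash. If it is supposed to patrol forever, every policy satisfies its specification with probability zero. Ehlers, Moarref, and Topcu [7] proposed a criterion that still separates good policies from bad ones. The policy marks some of its histories as *goals*, in such a way that passing infinitely many goals implies the specification. Its *risk-averseness level* is the probability that it guarantees for getting from any goal to the next.

Which histories may be goals is decided by the colors of a deterministic parity automaton. In classical MDP control, all automata for a specification give the same optimal probability, so one picks a small one. For risk-averse control this can be a bad choice. We will see a patrolling task on which the minimal automaton gives a level below $0.01$, while an equivalent automaton gives $0.99$. What level does the specification itself permit, and how large must an automaton be to deliver it?

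In this paper, we answer both questions. The supremum over all automata, which we call the *intrinsic level*, has a simple description that mentions no automaton (Theorem 1). For MDPs that fail within a polynomially bounded time, a polynomial-size automaton built for the MDP at hand comes close to it.

Usually, though, the specification is translated without looking at the MDP. For the parity condition with $d\le n$ colors, and MDPs with $n$ states and lifetime $n$, we determine the cost of this up to a lower-order term in the exponent (Theorem 3). If we accept losing a fixed factor strictly between the integers $r$ and $r+1$, then about $n^{(\log d)/r}$ states are necessary and sufficient. Accepting a factor of $1.99$ therefore leaves the leading exponent where it is for a factor of $1.01$, whereas accepting $2.01$ halves it. When $d=n$, no constant loss makes polynomial size possible.

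## 2 Related Work

The criterion is due to Ehlers et al. [7], who compute optimal policies for a given automaton and suggest handling temporal logic by translation. They do not compare equivalent automata.

Our description of the intrinsic level has several relatives. In the generalized Banach–Mazur games of Brihaye and Menet [2], a player repeatedly offers a set of finite paths whose probability exceeds a threshold. In the obligation games of Chatterjee and Piterman [3], probability thresholds must be met at designated states. The game in our Lemma 2, and the use of positional strategies in it, follow the pattern of the probabilistic parity games discussed by Hausmann and Schröder [9].

The closest results on automaton size concern *separating automata*. These are safety automata that accept the color sequences of all $n$-vertex graphs with only even cycles, and accept no word that violates the parity condition. They can be built from progress measures [1, 11, 12]. Czerwiński et al. [4] showed that their optimal size is that of universal trees, which is $n^{\log d\pm O(\log\log n)}$ for $d\le n$. Daviaud, Jurdziński, and Thejaswini [5] obtain smaller trees for graphs of small Strahler number. Our Lemma 3 adapts the known passage from progress measures to automata, and the sparse vectors in Lemma 4 are in the spirit of [5, 12].

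The lower bound in [4] relies on the automaton accepting *every* path of a graph. A risk-averse policy may give up a constant fraction of its continuations at every goal, and may choose them adaptively. For losses below a factor of two, we recover the exponent of [4]. For larger losses, both our upper and our lower bound appear to be new. The upper bound splits probability mass in a way that resembles the splitting of bushy trees in computability theory [13]. The lower bound uses threshold circuits of Kozachinskiy and Podolskii [14].

Dimitrova, Finkbeiner, and Torfah [6] study automata that approximate an $\omega$-regular language, whereas all our automata recognize the language exactly. Jha and Chalasani [10] recently showed that nested fixpoints can be evaluated with polynomially many queries, and they discuss a reported polynomial-time algorithm for parity games. Our bounds concern the size of automata and do not depend on the complexity of these problems.

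## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are to base 2, and $d\ge2$ is always even.

**MDPs.** An MDP $\mathcal M=(S,A,\Sigma,P,L,s_0)$ has finite sets $S$ of states and $A$ of actions, a labeling $L:S\to\Sigma$, and an initial state $s_0$. It has a distribution $P(s,a)$ over $S$ for each action $a$ enabled in $s$, and every state has an enabled action. A *Markov chain* has only one action. A *path* is a sequence of states in which each step has positive probability under some action. A *history* is a finite path from $s_0$. As in the product construction of [7], the *word* of a path consists of the labels of all its states but the first. A *policy* $f$ maps finite paths to enabled actions. An *$f$-history* is a history with positive probability under $f$. We write $t\preceq t'$ if $t$ is a prefix of $t'$.

**Parity automata.** An *automaton* $\mathcal A$ is a complete deterministic automaton whose states carry colors from $\mathbb N$. It accepts an infinite word if the highest color that its run visits infinitely often is even. Its number of states is $|\mathcal A|$. The *parity condition* $\mathrm{Par}_d$ is the set of words over $[d]$ whose highest recurring letter is even.

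**Even graphs.** Our graphs are directed, have finitely many vertices, and may have loops and parallel edges. A graph with edge colors from $[d]$ is *even* if the highest color on every cycle is even. The same then holds for every closed walk, and the colors of every infinite walk form a word in $\mathrm{Par}_d$. A *component* is a strongly connected component, possibly a single vertex. It is a *bottom* component if no edge leaves it.

**Two known results.** Parity games on finite graphs are positionally determined [8]. We also need the following circuits.

**Fact 1** ([14, Theorems 1 and 3]). *Fix $r\ge1$. For every $m\ge1$, there is a circuit of size polynomial in $m$ with $rm+1$ variables that outputs 1 exactly if at least $m+1$ variables are 1. It uses no constants or negations. Each of its gates has $r+1$ incoming wires and outputs 1 exactly if at least two of them carry 1.*

The cited theorems cover $r\ge2$. For $r=1$, take a tree of binary conjunctions.

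## 4 Problem Definition

**Definition 1.** A *plan* is a pair $(f,F)$ of a policy $f$ and a set $F$ of $f$-histories, called *goals*. It has *level* $p$ if, from the history $s_0$ and from every goal, a strictly longer goal is reached with probability at least $p$.

For an automaton $\mathcal A$, let $C(t)$ be the color of its state after reading the word of the history $t$. The plan is *$\mathcal A$-admissible* if there is a map $l$ from $f$-histories to even natural numbers such that:

- (A1) the number of steps at which $l$ decreases along a history is bounded, uniformly over all histories;
- (A2) if $t$ is a goal, then $C(t)$ is even and $C(t)\ge l(t)$;
- (A3) if $C(t)$ is odd, then $C(t)<l(t)$.

We write $\mathrm{ra}(\mathcal M,\mathcal A)$ for the supremum of the levels of $\mathcal A$-admissible plans.

This is Definition 2 of [7], applied to the product of $\mathcal M$ and $\mathcal A$. There, $l$ is also defined on sequences that cannot occur. Giving them a large even value shows that this makes no difference.

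**Example 1.** A robot moves around a ring of cells $0,\dots,m-1$, starting in cell 0. In each step it advances with probability $p$ and otherwise enters an absorbing crash state. Cell 0 has label 2, and all other states have label 1. The specification is $\mathrm{Par}_2$, which asks for infinitely many visits to cell 0.

The minimal automaton has two states and uses the last letter as its color. It permits goals only in cell 0 and gives level $p^m$. Another automaton counts the letters since the last 2, up to $m$, and has color 2 below $m$ and color 1 at $m$. It recognizes the same language. It permits every crash-free history to be a goal and gives level $p$. For $p=0.99$ and $m=500$, the two levels are about $0.007$ and $0.99$.

**Definition 2.** The *intrinsic level* $\mathrm{ra}^*(\mathcal M,\Phi)$ of an $\omega$-regular specification $\Phi$ is the supremum of $\mathrm{ra}(\mathcal M,\mathcal A)$ over all automata $\mathcal A$ for $\Phi$. A plan is *sound* for $\Phi$ if every infinite path with infinitely many goals among its prefixes has its word in $\Phi$.

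The criterion is intended for systems whose failure is unavoidable. We quantify this as follows.

**Definition 3.** A history is *doomed* if no infinite path extending it has its word in $\Phi$. The MDP has *lifetime* $T$ for $\Phi$ if, from every history and under every policy, the history $T$ steps later is doomed with probability at least $1/2$.

In a sound plan of positive level, no goal is doomed, because it can be extended from goal to goal forever.

**Remark 1.** The case $\Phi=\mathrm{Par}_d$ covers all specifications. Let $\mathcal B$ be an automaton for $\Phi$, with colors in $[d]$ after adding 2 if necessary. Label the product $\mathcal M\times\mathcal B$ by these colors. Its histories, sound plans, and lifetimes for $\mathrm{Par}_d$ correspond to those of $\mathcal M$ for $\Phi$. Feeding the colors of $\mathcal B$ into an automaton $\mathcal A$ for $\mathrm{Par}_d$ gives an automaton for $\Phi$ with $|\mathcal B|\,|\mathcal A|$ states, whose level on $\mathcal M$ is $\mathrm{ra}(\mathcal M\times\mathcal B,\mathcal A)$.

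We can now define the quantity that we want to determine.

**Definition 4.** For $0<q<p<1$, let $\sigma_{p,q}(n,d)$ be the least size of an automaton $\mathcal A$ for $\mathrm{Par}_d$ such that
$$\mathrm{ra}^*(\mathcal M,\mathrm{Par}_d)\ge p\quad\Longrightarrow\quad \mathrm{ra}(\mathcal M,\mathcal A)\ge q$$
holds for all MDPs $\mathcal M$ with labels in $[d]$, at most $n$ states, and lifetime $n$.

## 5 Constructing Automata That Preserve Risk-Averseness

We first turn sound plans into finite graphs, and progress measures on these graphs into automata. We then show that giving up probability makes the progress measures sparse.

### 5.1 From plans to automata

**Lemma 1.** *An $\mathcal A$-admissible plan is sound for the language of $\mathcal A$. If it has a goal, then it has a goal $t_0$ such that $l(u)=l(t_0)$ whenever $t_0\preceq u\preceq t'$ for some goal $t'$. In particular, for goals $t_0\preceq t\prec t'$, the highest color $C(u)$ with $t\prec u\preceq t'$ is even.*

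*Proof.* On a path with infinitely many goals, $l$ is eventually non-decreasing by (A1) and bounded at goals by (A2). So it is eventually equal to a constant. From then on, all odd colors are below this constant, and even colors at least as large recur. The run is accepting.

Now choose a goal along which $l$ decreases as often as possible. Between it and any goal extending it, $l$ does not decrease. Among the goals extending it, including itself, choose $t_0$ with maximal $l(t_0)$. This goal has the stated property. The last claim follows from (A2) and (A3). ∎

**Remark 2.** Some bound on the lifetime is needed in Definition 4. In Example 1, insert a waiting state with label 1 between cells 0 and 1. From it, the robot moves to cell 1 with probability $\eta$ and otherwise stays. Taking as goals the crash-free histories that do not end in this state gives a sound plan of level $p$. By Theorem 1 below, the intrinsic level is at least $p$.

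Yet every automaton $\mathcal A$ for $\mathrm{Par}_2$ gives at most $2|\mathcal A|\eta+p^{m-1}$. Take an admissible plan of positive level, extend $t_0$ without crashing until it is in the waiting state, and stay there forever. By soundness, this path has a last goal $t$. From $t$, the robot leaves the waiting state within $2|\mathcal A|$ steps of waiting with probability at most $2|\mathcal A|\eta$. If it waits longer, $\mathcal A$ completes a cycle on the letter 1 and stays on it until the next letter 2. The highest color of this cycle is odd. By Lemma 1, (A2), and (A3), there is then no goal before the robot is back in cell 0, which has probability $p^{m-1}$.

A *round* from a state $s$ consists of a policy and a prefix-free set of paths from $s$, each with at least one step and with positive probability under the policy. The *weight* of such a path is its probability, and its *color* is the highest letter of its word. A *round system* consists of a set $V\ni s_0$ of states and, for each $s\in V$, a round from $s$ whose paths end in $V$. We view it as a weighted graph on $V$, with one edge for each path.

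**Lemma 2.** *Let $0<\varepsilon<p$, and let $\mathcal M$ have a plan of level $p$ that is sound for $\mathrm{Par}_d$. Then for some $N$, there is an even round system whose paths have at most $N$ steps and whose rounds have total weight at least $p-\varepsilon$ each. If $\mathcal M$ has lifetime $T$, we can take $N=T\lceil\log(1/\varepsilon)\rceil$.*

*Proof.* Consider the following game. In state $s$, Eve chooses a set $E\subseteq[d]\times S$ that is the set of pairs (color, last state) of the paths in some round from $s$ of weight at least $p$. She loses if there is none. Adam picks $(c,s')\in E$, the color $c$ is emitted, and the play continues in $s'$. Eve wins if the emitted word is in $\mathrm{Par}_d$. This is a finite parity game.

Eve wins from $s_0$. She maintains a history $t$, initially $s_0$, and plays the round formed by the continuations of $t$ to the next goal. She then extends $t$ by a path that matches Adam's choice. The resulting infinite path has infinitely many goals, and its highest recurring letter is the highest recurring emitted color.

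Take a positional winning strategy. Let $V$ be the set of states reachable under it, and fix a witnessing round for each. This round system is even, since Adam could otherwise repeat an odd cycle. As $V$ is finite, for large $N$ the paths with more than $N$ steps have weight at most $\varepsilon$ in every round. We delete them.

Before the deletion, each $s\in V$ is reached by a concatenation $t$ of edges, and each edge $\rho$ from $s$ can be continued by edges forever. Hence no prefix of $t\rho$ is doomed. With lifetime $T$, the paths with more than $jT$ steps in a round therefore have total weight at most $2^{-j}$. ∎

We next use progress measures in the sense of [11]. *Vectors* have rational entries indexed by the odd numbers $d+1,d-1,\dots,1$. They are ordered lexicographically, with the highest index most significant. Let $x|_c$ be the restriction of $x$ to the indices that are at least $c$. We write
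$$x\rhd_c y\quad\text{if}\quad x|_c\ge y|_c,\text{ with strict inequality when $c$ is odd.}$$
Given a map $\mu$ from vertices to vectors, an edge from $u$ to $v$ of color $c$ is *progressive* if $\mu(u)\rhd_c\mu(v)$.

An automaton reads single letters and is not told where rounds end. The next lemma shows that this costs little.

**Lemma 3.** *For every finite nonempty set $U$ of integer vectors and every $N\ge1$, there is an automaton $\mathcal A(U,N)$ for $\mathrm{Par}_d$ with at most $dN|U|+d$ states and the following property. Suppose that $\mathcal M$ has a round system with paths of at most $N$ steps and a map $\mu:V\to U$ such that the progressive edges leaving each vertex have total weight at least $q$. Then $\mathrm{ra}(\mathcal M,\mathcal A(U,N))\ge q$.*

*Proof.* Let $e_b$ be the unit vector with index $b$, and put
$$U^+=\{x+\tfrac jN e_b \mid x\in U,\ b\in[d]\text{ odd},\ j\in\mathbb Z,\ |j|<N\}.$$
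Then $|U^+|\le dN|U|$. The automaton has the elements of $U^+$ as states of color 0, and a fallback state of color $c$ for each $c\in[d]$. It starts in $\max U^+$. On letter $c$, it moves from $x\in U^+$ to the largest $y\in U^+$ with $x\rhd_c y$. If there is none, or if it is already in a fallback state, it moves to the fallback state of color $c$.

A run that reaches the fallback states accepts exactly if the word is in $\mathrm{Par}_d$. A run that stays in $U^+$ accepts, and its word is in $\mathrm{Par}_d$. Indeed, if the highest recurring letter $c$ were odd, then $x|_c$ would eventually never increase and would decrease infinitely often, which is impossible in a finite set.

Consider a progressive edge from $u$ to $v$ with word $c_1\dots c_m$ and color $c=c_i$. Let $b$ be the largest odd number with $b\le c$, and define
$$x_j=\mu(u)-\tfrac jN e_b\quad(0\le j<i),\qquad x_j=\mu(v)+\tfrac{m-j}N e_b\quad(i\le j\le m).$$
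We claim that $x_{j-1}\rhd_{c_j}x_j$ for all $j$. For $j\ne i$, the step only lowers entry $b$, and an odd $c_j$ is at most $b$. For $j=i$ and even $c$, entry $b$ is not compared. For $j=i$ and odd $c$, the integer vectors satisfy $\mu(u)|_c>\mu(v)|_c$, and the two perturbations add up to $(m-1)/N<1$. This proves the claim.

If $x'\ge x$ and $x\rhd_c y$, then $x'\rhd_c y$. By induction, along any concatenation of progressive edges from $s_0$, the automaton stays in $U^+$, at or above the vectors $x_j$.

Now play the rounds. Whenever a progressive edge is completed, declare a goal and start the next round. This plan has level $q$. Set $l=0$ while the automaton is in $U^+$ and $l=d$ afterwards. Then (A1)–(A3) hold. ∎

### 5.2 Trading probability for sparse measures

Every even graph has a progress measure with about $\log n$ nonzero entries per vector. We show that keeping only a $1/r$ share of the guaranteed weight at each vertex divides this number by $r$.

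**Lemma 4.** *For all $n,d$ and all integers $r\ge1$, there is a set $U$ of integer vectors with*
$$|U|\le n\,\bigl(3d(1+\log n)\bigr)^{3+(\log n)/r}$$
*and the following property. Let $G$ be an even graph with at most $n$ vertices, colors in $[d]$, and nonnegative edge weights, in which every vertex has outgoing weight at least $rq$. Then there is a map $\mu$ from its vertices to $U$ such that the progressive edges leaving each vertex have total weight at least $q$.*

*Proof.* Let $V$ be the vertex set and $k=\lfloor(\log n)/r\rfloor+1$, so that $n<2^{rk}$.

**Step 1: blocks.** For $1\le i<r$, call a nonempty set $Y\subseteq V$ *$i$-dense* if $|Y|<2^{ik}$ and every vertex of $Y$ sends weight at least $iq$ into $Y$. We remove *blocks* from $V$ one after the other. If the remaining vertices contain a dense set, we remove an $i$-dense set with $i$ as small as possible and give it *type* $i$. Otherwise, all remaining vertices form one last block, of type $r$.

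Let $Y$ be a block of type $i$. Then $|Y|<2^{ik}$, and every vertex of $Y$ sends weight at least $iq$ into $Y$ and the earlier blocks together.

Call a nonempty set $X\subseteq Y$ *small* if $|X|<2^{(i-1)k}$. There are no small sets if $i=1$. Otherwise, no small set is $(i-1)$-dense, so each contains a vertex that sends weight less than $(i-1)q$ into it. Removing such vertices repeatedly, we can order every small set $X$ so that

($\ast$) each vertex sends total weight less than $(i-1)q$ to itself and the later vertices of $X$.

**Step 2: an ordered tree.** The nodes of the tree are sets of vertices, placed on the levels $d+2,d,\dots,0$. The root is $V$, and its children are the blocks in their order of removal. A node $X$ on level $c$, with $2\le c\le d$, has the following children on level $c-2$.

- If $X$ is small, they are its singletons, ordered as in ($\ast$).
- Otherwise, they are the components of the subgraph on $X$ with the edges of color at most $c-1$. We order them so that these edges never lead from an earlier component to a later one.

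The nodes on level 0 are singletons, as $G$ has no cycle of color 1. In Step 4, we number the children of each node by increasing integers. We define $\mu(u)_{c-1}$ as the number of the node on level $c-2$ that contains $u$.

**Step 3: progressive edges.** Let $u$ lie in a block of type $i$. Edges from $u$ to earlier blocks decrease entry $d+1$ and are progressive.

Consider an edge of color $b$ from $u$ to a vertex $v$ of the same block. Walk down from the block through the nodes containing $u$. Stop at the first node $X$ that is small, lies on level 0, or has $u$ and $v$ in different children. Let $c$ be its level. Then $v\in X$, and $\mu(u)$ and $\mu(v)$ agree at all indices above $c$.

- Suppose $b\ge c$. If $b$ were odd, then $u$ and $v$ would lie in a common node on level $b-1$ whose parent is not small. This node is strongly connected by edges of color at most $b$, so $G$ would have an odd cycle. Hence $b$ is even, and the edge is progressive.
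- Suppose $b<c$ and $X$ is not small. Then the edge leads to an earlier child of $X$. It decreases entry $c-1\ge b$ and is progressive.
- Suppose $b<c$ and $X$ is small. If $v$ precedes $u$ in $X$, the edge is progressive for the same reason.

In the last case, $X$ is the highest small node containing $u$, which does not depend on $v$. By ($\ast$), the edges not covered by these cases have total weight at most $(i-1)q$. Progressive edges of weight at least $iq-(i-1)q=q$ remain.

**Step 4: numbering.** Identify $V$ with $[|V|]$ in the order of the leaves, so that all nodes are intervals. For an interval $I$, let $a(I)$ be its unique element that is divisible by the highest power of 2. Call a child *heavy* if it contains more than half of its parent. A heavy child gets the number 0. A child $I$ that precedes a heavy sibling gets $a(I)-n-1$. Every other child $I$ gets $a(I)$. These numbers increase along the siblings.

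Each $\mu(u)$ has at most $k+2$ nonzero entries. The root contributes at most one. Every further nonzero entry at least halves the node containing $u$, so at most $k$ of them occur before this node is small. The first small node contributes at most one more, and below it all nodes are singletons.

Finally, let $u\in I$, and let $a(I)$ be an odd multiple of $2^j$. Then $a(I)\pm2^j\notin I$, and so $|u-a(I)|<2^j$. Thus $u$ and $j$ determine $a(I)$. The nonzero entries of $\mu(u)$ therefore come from a set of at most $2(1+\log n)$ integers that depends only on $u$ and $n$.

Let $U$ consist of all vectors that, for some $u\in[n]$, have at most $k+2$ nonzero entries, all from this set. Then $U$ does not depend on $G$. As there are $d/2+1$ indices,
$$|U|\le n\bigl(1+(d+2)(1+\log n)\bigr)^{k+2}\le n\bigl(3d(1+\log n)\bigr)^{3+(\log n)/r}.\qquad∎$$

### 5.3 Tailored automata and automata chosen in advance

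**Theorem 1.** *For every MDP $\mathcal M$ and every $\omega$-regular $\Phi$, the intrinsic level is the supremum of the levels of the plans that are sound for $\Phi$.*

*If $\Phi=\mathrm{Par}_d$ and $\mathcal M$ has $n$ states and lifetime $T$, then for every $0<\varepsilon<1$, some automaton for $\Phi$ with at most $d+dnT\lceil\log(2/\varepsilon)\rceil$ states gives level at least $\mathrm{ra}^*(\mathcal M,\Phi)-\varepsilon$.*

*Proof.* Let $p$ be the supremum over sound plans. Lemma 1 gives $\mathrm{ra}^*(\mathcal M,\Phi)\le p$. It remains to find an automaton with level at least $p-\varepsilon$. We may assume $\Phi=\mathrm{Par}_d$ by Remark 1. We may also assume $p>\varepsilon$, since otherwise the $d$-state automaton for $\mathrm{Par}_d$ will do.

Apply Lemma 2, with error $\varepsilon/2$, to a sound plan of level $p-\varepsilon/2$. We get an even round system whose rounds have weight at least $p-\varepsilon$. Lemma 4 with $r=1$ gives a map $\mu$ with progressive weight at least $p-\varepsilon$ at every vertex. The automaton $\mathcal A(\mu(V),N)$ of Lemma 3 has the required level, and the required size because $|\mu(V)|\le n$. ∎

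**Theorem 2.** *For all $n,d,T$, all integers $r\ge1$, and all $0<\varepsilon<1$, there is an automaton $\mathcal A$ for $\mathrm{Par}_d$ with*
$$|\mathcal A|\le d+dnT\lceil\log(2/\varepsilon)\rceil\,\bigl(3d(1+\log n)\bigr)^{3+(\log n)/r}$$
*such that every MDP $\mathcal M$ with labels in $[d]$, at most $n$ states, and lifetime $T$ satisfies*
$$\mathrm{ra}(\mathcal M,\mathcal A)\ge\frac{\mathrm{ra}^*(\mathcal M,\mathrm{Par}_d)-\varepsilon}{r}.$$

*Proof.* Take $\mathcal A(U,N)$, with $U$ from Lemma 4 and $N=T\lceil\log(2/\varepsilon)\rceil$. Let $\mathcal M$ have intrinsic level $p>\varepsilon$. As in the previous proof, it has an even round system with paths of at most $N$ steps and rounds of weight at least $p-\varepsilon$. Apply Lemmas 4 and 3 with $q=(p-\varepsilon)/r$. ∎

For $r=\lceil\log n\rceil$, the size is polynomial in $n$, $d$, $T$, and $\log(1/\varepsilon)$.

## 6 A Matching Lower Bound

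Fix $0<q<p<1$ and let $r=\lfloor p/q\rfloor$. Since $p/(r+1)<q$, we can fix an integer $g\ge1$ with
$$\theta:=\frac p{r+1}+p^g<q.$$

We show that each state of an automaton is of use for only logarithmically many colors. We then build a family of Markov chains, each of which needs a state that is of use for many of its particular colors.

### 6.1 The graph of an automaton

Let $\mathcal A$ be an automaton for $\mathrm{Par}_d$. We define a graph $\Gamma$ on its reachable states. It has an edge of color $c$ from $z$ to $z'$ if some nonempty word with highest letter $c$ leads from $z$ to $z'$, and the highest color of the states entered on the way is even.

The graph $\Gamma$ is even. A cycle in it gives a word $w$ on which $\mathcal A$ loops at a reachable state with an even highest color. So $\mathcal A$ accepts a word ending in $w^\omega$, and the highest letter of $w$ is even.

For $0\le j\le d/2$, let $Z_j(z)$ be the component of $z$ in the subgraph of $\Gamma$ with the edges of color at most $2j$. We call $j\in[d/2]$ *light* for $z$ if $|Z_{j-1}(z)|\le|Z_j(z)|/2$. These components are nested, so every state has at most $\log|\mathcal A|$ light indices.

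### 6.2 Walks on a hypercube

Let $m\ge1$ and $h=rm+1$, and let $H\subseteq[d/2]$ have $h$ elements. Take the circuit of Fact 1, name its variables by the elements of $H$, and call its output gate $o$.

The Markov chain $\mathcal M_H$ has an absorbing crash state and the states $(x,\gamma,i)$, where $x\in\{0,1\}^H$, $\gamma$ is a gate or a variable, and $i\in[g]$. We call the $g$ states with the same $x$ and $\gamma$ a *corridor*. The initial state is $(0,o,1)$. Every state $(x,\gamma,i)$ leads to the crash state with probability $1-p$. The other transitions are as follows.

- For $i<g$, the state $(x,\gamma,i)$ leads to $(x,\gamma,i+1)$ with probability $p$.
- For a gate $\gamma$, each of its incoming wires contributes probability $p/(r+1)$ to the transition from $(x,\gamma,g)$ to $(x,\gamma',1)$, where $\gamma'$ is the source of the wire.
- For a variable $j$, the state $(x,j,g)$ leads to $(x^{j},o,1)$ with probability $p$, where $x^j$ is $x$ with bit $j$ flipped.

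For a variable $j$, the state $(x,j,g)$ has label $2j-1+x_j$. All other states have label 1.

On an infinite crash-free path, the highest bit $j$ that is flipped infinitely often is flipped infinitely often in both directions. The highest recurring letter is then $2j$. So the plan whose goals are all crash-free histories is sound, and Theorem 1 gives $\mathrm{ra}^*(\mathcal M_H,\mathrm{Par}_d)\ge p$.

**Lemma 5.** *If $\mathrm{ra}(\mathcal M_H,\mathcal A)>\theta$, then some state of $\mathcal A$ has at least $m+1$ light indices in $H$.*

*Proof.* Take an admissible plan of level greater than $\theta$, and take $t_0$ from Lemma 1. Histories that have crashed are doomed, so all goals are crash-free.

**Step 1: the plan keeps two wires at every gate.** Consider a history $t$ that ends in the last state of a corridor. We call it *active* if some goal $t'$ with $t_0\preceq t'\preceq t$ ends during this last passage through the corridor. The longest such goal is the *anchor* of $t$. The *successors* of $t$ are its crash-free extensions by $g$ steps. Active histories exist, since we can extend $t_0$ to the end of its corridor.

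Let $t$ be active. Corridors do not branch, so every goal that properly extends the anchor of $t$ also properly extends $t$. From $t$, a longer goal is therefore reached with probability greater than $\theta$. Reaching a goal by way of an inactive successor requires surviving $g$ steps, so the inactive successors contribute at most $p^g$ in total.

It follows that if $t$ ends at a variable, then its only successor is active. If $t$ ends at a gate, then at least two wires lead to active successors, because a single wire contributes at most $p/(r+1)$.

**Step 2: the plan keeps $m+1$ directions.** By Step 1, there are active histories that end at $o$. Let $t$ be one. Mark the gates and variables that can be reached from $t$ through active successors within one descent of the circuit. Set the marked variables to 1 and the others to 0. Every marked gate has two wires from marked sources, so by induction it evaluates to 1. In particular, $o$ evaluates to 1, and at least $m+1$ variables are marked.

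We define a graph $K$. Its vertices are the pairs $(x,z)$ such that some active history ends in $(x,o,g)$ and $\mathcal A$ is in state $z$ at its anchor. There is an edge of *direction* $j\in H$ from a vertex $(x,z)$ to a vertex $(x^j,z')$ if $\Gamma$ has an edge of color $2j-1+x_j$ from $z$ to $z'$.

If $t$ ends in $(x,o,g)$, then each marked variable $j$ leads to an active history ending in $(x^j,o,g)$. The word between the two anchors has highest letter $2j-1+x_j$, and by Lemma 1 it gives an edge of $\Gamma$. So $K$ is nonempty, and each of its vertices has outgoing edges in at least $m+1$ directions.

**Step 3: many directions force many light indices.** We prove the following claim by induction on $\tau$. The lemma is the case $K'=K$ and $\tau=m+1$.

*If $K'$ is a nonempty subgraph of $K$ in which every vertex has outgoing edges in at least $\tau$ directions, then for some vertex $(x,z)$ of $K'$, at least $\tau$ of the directions occurring in $K'$ are light for $z$.*

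There is nothing to prove for $\tau=0$. Let $\tau\ge1$. Passing to a bottom component, we may assume that $K'$ is strongly connected. Let $j$ be its highest direction. Both values of $x_j$ occur in $K'$. All automaton states in $K'$ lie in one component $Z$ of $\Gamma$ restricted to colors at most $2j$.

Delete the edges of direction $j$ to obtain $K^-$. The remaining edges preserve $x_j$, so $K^-$ has a bottom component $K_0$ with $x_j=0$. Since $K'$ is strongly connected, one of its edges leaves $K_0$. This edge has direction $j$, so it comes from an edge of $\Gamma$ with the odd color $2j-1$. From its target, some bottom component $K_1$ of $K^-$ is reachable within $K^-$.

For $i=0,1$, the automaton states in $K_i$ lie in one component $W_i\subseteq Z$ of $\Gamma$ restricted to colors at most $2j-2$. If $W_0=W_1$, then $\Gamma$ has a closed walk with highest color $2j-1$, which is impossible. So $W_0$ and $W_1$ are disjoint, and $|W_i|\le|Z|/2$ for some $i$.

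The index $j$ is light for all automaton states in this $K_i$. Every vertex of $K_i$ has outgoing edges within $K_i$ in at least $\tau-1$ directions, and $j$ does not occur in $K_i$. The induction hypothesis supplies $\tau-1$ further light directions. ∎

### 6.3 The size of the best automaton

**Theorem 3.** *Fix $0<q<p<1$ such that $p/q$ is not an integer. For all sufficiently large $n$ and all even $d$ with $2\le d\le n$,*
$$\sigma_{p,q}(n,d)=n^{\frac{\log d}{\lfloor p/q\rfloor}\pm O(\log\log n)},$$
*where the implied constant depends only on $p$ and $q$. The lower bound also holds if $p/q$ is an integer, and even if only Markov chains are considered.*

*Proof.* Let $r=\lfloor p/q\rfloor$. The upper bound is Theorem 2 with $T=n$ and $\varepsilon=p-rq>0$.

For the lower bound, note that the chains $\mathcal M_H$ have $2^h h^{O(1)}$ states and constant lifetime. We can therefore choose $h=rm+1$ with
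$$\log n-O(\log\log n)\le h\le\log n$$
such that they have at most $n$ states and lifetime $n$. If $d/2<h$, then $\log d=O(\log\log n)$ and the bound is trivial. So let $d/2\ge h$.

Let $\mathcal A$ be as in Definition 4, and put $\lambda=\log|\mathcal A|$. We may assume $\lambda\le\log^2 n$, since otherwise we are done. By Lemma 5, every $h$-element set $H\subseteq[d/2]$ contains $m+1$ indices that are light for a common state.

There are at most $|\mathcal A|\,\lambda^{m+1}$ such sets of $m+1$ indices. Each is contained in a uniformly random $H$ with probability at most $(2h/d)^{m+1}$. Hence
$$1\le|\mathcal A|\left(\frac{2h\lambda}{d}\right)^{m+1}.$$
Using $h/r\le m+1\le\log n$ and $d\le n$, we obtain
$$\lambda\ge(m+1)\bigl(\log d-1-3\log\log n\bigr)\ge\frac{\log n\,\log d}{r}-O(\log n\,\log\log n).\qquad∎$$

For example, take $d=n$ and any family of automata for $\mathrm{Par}_n$ with $n^{o(\log n)}$ states. For all large even $n$, there is a Markov chain with at most $n$ states and intrinsic level at least $0.99$ on which the automaton gives a level below $0.01$.

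## 7 Conclusion

The risk-averseness level depends on the automaton chosen for the specification. Its supremum over all automata is the best level of a sound plan. For MDPs of polynomially bounded lifetime, a polynomial-size automaton built for the MDP approaches this value. An automaton chosen in advance needs quasi-polynomially many states in the worst case, and the leading exponent changes only when the tolerated loss passes an integer. On both sides, the integers arise for the same reason: at a choice among $r+1$ equally likely alternatives, a plan that loses less than a factor of $r+1$ must keep two of them, while a larger loss lets it commit to one.

Two questions remain open. When $p/q$ is an integer, our upper bound with the matching exponent secures only level $q-\varepsilon$, for any fixed $\varepsilon>0$. We also do not know whether the factor $n^{O(\log\log n)}$ between the two bounds can be reduced to a polynomial.
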